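# How many bilinear Hessians is a Hessian operator worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large scale optimization, second order information is accessed either through the bilinear Hessian, which returns one number, or through the Hessian operator, which returns $n$ numbers. We ask how accurately a Newton step can be computed from a given number of evaluations of the former, and answer exactly for shifted Gaussian Hessians with condition number $\kappa$. As $n\to\infty$, the least squared relative error that any adaptive randomized algorithm can reach with $tn$ evaluations is the solution of
$$v(t)=m^2\int_{t-1}^t v(s)\,ds,\qquad v(s)=1\ \text{ for } s<0,\qquad m=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The optimum is attained by successive over-relaxation with an adjusted first sweep. This method beats Conjugate Gradients by a factor that tends to $2$ as $\kappa\to\infty$, so one evaluation of the operator is then worth $n/2$ evaluations of the bilinear form. We also determine the optimal error under any prescribed restriction on adaptivity.

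## 1 Introduction

When a problem has millions of unknowns, its Hessian matrix cannot be formed. Carlsson, Nikitin, Troedsson and Wendt [1] show how to work instead with the *bilinear Hessian* $\mathcal H(x,y)$ and the *Hessian operator* $H$, related by $\mathcal H(x,y)=\langle Hx,y\rangle$.

The two objects play different roles in [1]. Newton's step length needs only a value of $\mathcal H$, and Daniel's conjugate direction [2] needs two. The Quasi-Newton method, on the other hand, must approximately solve
$$Hx=b, \tag{1}$$
where $b$ is the negative gradient, and for this the authors turn to the operator and run Conjugate Gradients (CG). One can always assemble $Hx$ from the $n$ numbers $\mathcal H(x,e_i)$. But is this the best use of $n$ evaluations? An algorithm that receives one number at a time may change both arguments after every answer. We ask exactly how much this freedom is worth.

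For operator evaluations, the order $\sqrt\kappa\log(1/\varepsilon)$ of CG is optimal. This is classical for deterministic algorithms [3]. For randomized ones it was proved up to logarithms in [4], and in full in [5, 6]. Bilinear queries were proposed as a general model in [7], and lower bounds for algorithms that see exact values of a convex quadratic appear in [8]. These results leave constant factors open, so they cannot decide whether CG can be beaten.

On the algorithmic side, the acceleration obtained by successive over-relaxation (SOR) on consistently ordered matrices goes back to Young [9]. Message passing with partial updates on dense random matrices is analyzed in [10, 11], and our block method is of that type. Optimality of message passing has been proved among first order methods that use whole matrix-vector products [12].

In this work we compute the optimal error itself, for Gaussian Hessians and at every budget proportional to $n$. The lower bound holds for all algorithms, even those allowed arbitrary linear measurements of $H$, and it is matched with no loss in the constant. The main new idea is to follow a positive semidefinite matrix that changes by rank one at each query. Eigenvalue interlacing then produces the delay equation of the abstract.

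Section 2 sets up the model and a running example, and Section 3 states the main theorem. Section 4 constructs the optimal methods, and Section 5 gives some numerical values. The lower bound is proved in Section 6, and Section 7 concludes.

## 2 The bilinear Hessian as a source of information

### 2.1 Gaussian Hessians

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices with the Frobenius inner product. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. We also set $\tau=\frac1n\operatorname{tr}$ and $x\odot y=\frac12(xy^T+yx^T)$.

**Assumption 1.** The number $m\in(0,1)$ is fixed, $z=m+1/m$, and $b\in\mathbb R^n$ is a given unit vector. The Hessian is
$$H=zI-W,\qquad W=\sqrt{2/n}\,\sum_Q\xi_QQ,$$
where $Q$ runs over an orthonormal basis of $\mathbb S$ and the $\xi_Q$ are independent standard Gaussians.

Thus $W$ belongs to the Gaussian orthogonal ensemble. We use three standard facts [13].

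- $\|W\|\to2$ in probability.
- The spectral distribution of $W$ tends to the semicircle law, under which $(z-\lambda)^{-1}$ has mean $m$.
- By the Gaussian Poincaré inequality, a function of $W$ that is $C$-Lipschitz for $\|\cdot\|_F$ has variance at most $2C^2/n$.

In particular, $H$ is positive definite with probability tending to one, and its condition number tends to
$$\kappa=\frac{z+2}{z-2},\qquad\text{so that}\qquad m=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
We denote the solution of (1) by $\hat x$ and measure errors by
$$\mathcal R(x)=\|x-\hat x\|^2/\|\hat x\|^2 .$$

### 2.2 Algorithms and schedules

**Definition 1.** A *query* is a matrix $A\in\mathbb S$, and its *answer* is $\langle A,H\rangle$. An *algorithm* knows $n$, $m$ and $b$, and has a random seed independent of $W$. Each of its queries, and its output, is a measurable function of the seed and the preceding answers.

The value $\mathcal H(x,y)$ is the answer to $x\odot y$. A value or a directional derivative of $\frac12\mathcal H(x,x)-\langle b,x\rangle$ is also obtained from one query. An evaluation of the operator, or of the gradient, consists of $n$ queries that are chosen together. The next definition records such restrictions, with time measured in *sweeps* of $n$ queries.

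**Definition 2.** A *schedule* is a nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(s)\le s$. An algorithm *follows* $\sigma$ if, for every $s$, its first $\lfloor sn\rfloor$ queries are determined by the seed and the first $\lfloor\sigma(s)n\rfloor$ answers.

Every algorithm follows $\sigma(s)=s$, which we call the *free* schedule.

### 2.3 An example: $p$ rounds per sweep

Suppose that queries are submitted in batches of about $n/p$. This is the schedule
$$\sigma(s)=(\lceil ps\rceil-1)/p,\qquad s>0. \tag{2}$$
The case $p=1$ contains every method based on the Hessian operator, including CG.

## 3 The optimal error

### 3.1 A delay equation

Given $u:[0,\infty)\to\mathbb R$, put $u^\sigma(s)=u(\sigma(s))$ for $s\ge0$ and $u^\sigma(s)=1$ for $s<0$. We consider the equation
$$v(t)=m^2\int_{t-1}^t v^\sigma(s)\,ds,\qquad t\ge0. \tag{3}$$

**Proposition 1.** *Equation (3) has a unique locally bounded Borel solution $v_\sigma$. It is $1$-Lipschitz, with values in $[0,1]$. If a bounded Borel function $u$ satisfies (3) on $[0,T]$ with $\ge$ in place of $=$, then $u\ge v_\sigma$ on $[0,T]$, and likewise for $\le$. Moreover,*
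$$\sup_{[0,T]}|v_\sigma-v_{\sigma'}|\le\frac{m^2}{1-m^2}\int_0^T|\sigma-\sigma'|\,ds. \tag{4}$$

*Proof.* On bounded Borel functions on $[0,T]$, the right side of (3) is an order preserving contraction with constant $m^2$. It maps the functions with values in $[0,1]$ to $1$-Lipschitz functions of the same kind. Iterating it proves everything but (4). For (4), subtract the two equations and use
$$|v_\sigma(\sigma(s))-v_{\sigma'}(\sigma'(s))|\le|\sigma(s)-\sigma'(s)|+\sup_{[0,T]}|v_\sigma-v_{\sigma'}|.\qquad\square$$

### 3.2 The main theorem

**Theorem 1.** *Let Assumption 1 hold, and fix a schedule $\sigma$, a time $t\ge0$ and $\eta>0$. As $n\to\infty$, the following hold.*

*(i) For any sequence of algorithms that follow $\sigma$ and make $\lfloor tn\rfloor$ queries, the output satisfies $\mathcal R\ge v_\sigma(t)-\eta$ with probability tending to one.*

*(ii) There is a deterministic algorithm that follows $\sigma$, makes $\lfloor tn\rfloor$ evaluations of the bilinear Hessian, and satisfies $\mathcal R\le v_\sigma(t)+\eta$ with probability tending to one.*

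Part (ii) is proved in Section 4.2, and part (i) in Section 6. Together they show that general linear measurements are no more useful than bilinear ones.

We write $v$ for the solution under the free schedule. It satisfies $v(0)=m^2$ and $v'(t)=m^2(v(t)-v(t-1))$, and differentiation confirms that
$$v(t)=1-(1-m^2)\sum_{k=0}^{\lfloor t\rfloor}\frac{\big(-m^2(t-k)\big)^k}{k!}\,e^{m^2(t-k)}. \tag{5}$$
This is Erlang's formula for the tail of the waiting time in an M/D/1 queue with load $m^2$. Let $\gamma>0$ be the solution of
$$m^2\,\frac{e^\gamma-1}{\gamma}=1. \tag{6}$$
Then $e^{-\gamma t}$ is a supersolution of (3) and $e^{-\gamma(t+1)}$ is a subsolution, so
$$e^{-\gamma(t+1)}\le v(t)\le e^{-\gamma t}. \tag{7}$$

**Example (continued).** Under the schedule (2), the numbers $v_c=v_\sigma(c/p)$ satisfy
$$v_c=\frac{m^2}{p}\sum_{a=1}^pv_{c-a},\qquad v_c=1\ \text{ for } c<0 .$$
By induction they obey (7) at $t=c/p$, with $\gamma$ replaced by the root $\gamma_p$ of
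$$\frac{m^2}{p}\sum_{a=1}^pe^{a\gamma_p/p}=1. \tag{8}$$
For $p=1$ we get $v_c=m^{2c+2}$ and $\gamma_1=\log(1/m^2)$, which is the familiar exponent of CG. $\diamond$

**Corollary 1.** *We have $\gamma_1<\gamma<2\gamma_1$. As $\kappa\to\infty$,*
$$\gamma_1\sim\frac4{\sqrt\kappa},\qquad\frac{\gamma_p}{\gamma_1}\to\frac{2p}{p+1},\qquad\frac\gamma{\gamma_1}\to2 .$$

*Proof.* Equations (6) and (8) say that
$$\gamma_1=\log\int_0^1e^{\gamma s}\,ds=\log\Big(\frac1p\sum_{a=1}^pe^{a\gamma_p/p}\Big).$$
Jensen's inequality and the bound $e^{\gamma s}<e^\gamma$ give $\gamma/2<\gamma_1<\gamma$. Similarly $\gamma_p\le2\gamma_1$. All the exponents therefore tend to zero with $\gamma_1$, and first order expansions give the limits. $\square$

This answers the question in the title. At high accuracy, one evaluation of the operator is worth $(\gamma_1/\gamma)\,n$ evaluations of the bilinear form. The number lies strictly between $n/2$ and $n$, and approaches $n/2$ for ill-conditioned problems.

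## 4 Optimization methods

The law of $W$ is orthogonally invariant. We may therefore work in an orthonormal basis $e_1,\dots,e_n$ with $\langle b,e_i\rangle=n^{-1/2}$ for all $i$. For an interval $J\subset(0,1]$, let $P_J$ be the projection onto the coordinates with $i/n\in J$.

### 4.1 The large scale limit

We analyze our methods in a standard model from free probability, cf. [15]. Let
$$\mathbb F=\bigoplus_{k\ge1}L^2\big((0,1]^k\big),$$
and let $\beta$ be the constant function $1$ in the first summand. Let $\pi_J$ be multiplication by $1_J(s_1)$, and define
$$(\ell\zeta)(s_1,\dots,s_{k+1})=\zeta(s_2,\dots,s_{k+1}),\qquad w=\ell+\ell^* .$$
Then
$$\ell^*\pi_J\ell=|J|\,I,\qquad\ell^*\pi_J\beta=0. \tag{9}$$
The vector $\hat\zeta=\sum_{k\ge0}m^{k+1}\ell^k\beta$ satisfies $\ell^*\hat\zeta=m\hat\zeta$ and
$$\hat\zeta=m(\beta+\ell\hat\zeta). \tag{10}$$
Hence $(z-w)\hat\zeta=\beta$. We put $\nu=\|\hat\zeta\|^2=m^2/(1-m^2)$.

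**Proposition 2.** *Let $F$ be a fixed noncommutative polynomial in $W$ and finitely many $P_J$. Then, in probability,*
$$\|F(W,P_J)b-\hat x\|\to\|F(w,\pi_J)\beta-\hat\zeta\| .$$
*In particular, $\|\hat x\|^2\to\nu$.*

*Proof.* By Voiculescu's theorem, $W$ and the $P_J$ are asymptotically free [13, Theorem 5.4.5]. The limit of the expected normalized trace of a word in them is thus given by the usual sum over non-crossing pairings of the factors $W$ [14, Theorem 14.4]. Expanding $w=\ell+\ell^*$ and using (9) yields the same sum. Consequently
$$\mathbb E\,\tau(F^TF)\to\|F(w,\pi_J)\beta\|^2 .$$

The intervals divide the coordinates into finitely many blocks. The matrix $\mathbb E[F^TF]$ commutes with all orthogonal matrices that preserve these blocks, so it is diagonal. By our choice of basis, $\mathbb E\|Fb\|^2=\mathbb E\,\tau(F^TF)$. The Poincaré inequality and the boundedness of the moments of $\|W\|$ give $\operatorname{Var}\|Fb\|^2=O(1/n)$. Hence $\|F(W,P_J)b\|\to\|F(w,\pi_J)\beta\|$ for every $F$.

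To include $\hat x$, approximate $(z-\lambda)^{-1}$ uniformly by polynomials on a neighborhood of $[-2,2]$. $\square$

### 4.2 Block relaxation

Fix a schedule $\sigma$ and an integer $p\ge1$. For $a\in\mathbb Z$, let $P_a$ and $\pi_a$ be the projections associated with the interval $((a-1)/p,a/p]$, reduced modulo $1$. For $a\ge1$, put
$$c(a)=\Big\lfloor p\inf_{s>(a-1)/p}\sigma(s)\Big\rfloor\le a-1 .$$

Start from $x^0=mb$. Step $a\ge1$ uses the vector $q^a=x^{c(a)}$, and we set $q^a=0$ for $a\le0$. The step changes only block $a$, according to
$$P_ax^a=mP_a\big(b+Wq^a-r^{c(a)}\big),\qquad r^c=\frac mp\sum_{a'=c-p+1}^{c}q^{a'}. \tag{11}$$
Here $r^c$ is the Onsager correction familiar from message passing [10, 11]. For $p=1$ and $c(a)=a-1$, the iteration (11) is Polyak's heavy ball method.

Since $W=zI-H$, each new coordinate costs the single evaluation $\mathcal H(q^a,e_i)$. The vector $q^a$ depends only on the first $\lfloor c(a)n/p\rfloor$ answers, so the method follows $\sigma$. Coordinates are updated in increasing order, and we may stop in the middle of a block.

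*Proof of Theorem 1(ii).* Run (11) in $\mathbb F$, with $w,\pi_a,\beta$ in place of $W,P_a,b$. We claim that
$$x^c=m\beta+m\sum_{a=c-p+1}^c\pi_a\ell q^a. \tag{12}$$
This holds for $c=0$. Whenever (12) holds, (9) gives $\ell^*x^c=r^c$. By induction, the update at step $a$ therefore reads
$$\pi_ax^a=m\pi_a(\beta+wq^a-\ell^*q^a)=m\pi_a(\beta+\ell q^a),$$
which proves (12).

Now subtract (10) from (12). The ranges of $p$ consecutive projections $\pi_a$ are orthogonal, so (9) gives
$$\|x^c-\hat\zeta\|^2=\frac{m^2}p\sum_{a=c-p+1}^c\|q^a-\hat\zeta\|^2 .$$
After division by $\nu$, this is (3) at time $c/p$ for the schedule $\sigma_p(s)=c(\lceil ps\rceil)/p$. If we stop at a time $t$ between grid points, the same computation applies with one block split in two.

By Proposition 2, the error $\mathcal R$ after $\lfloor tn\rfloor$ evaluations tends to $v_{\sigma_p}(t)$ in probability. Finally, $\sigma_p\to\sigma$ at every continuity point of $\sigma$, so $v_{\sigma_p}(t)\to v_\sigma(t)$ by (4). $\square$

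### 4.3 Successive over-relaxation

Under the free schedule, the blocks can be shrunk to single coordinates, and the memory term disappears.

> **Procedure 1 (BH-SOR).** Set $x=mb$. For $j=1,2,\dots$, let $i\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$.
>
> **Step 1:** Replace $x$ by $x+m\big(\langle b,e_i\rangle-\mathcal H(x,e_i)\big)e_i$.
>
> **Step 2:** If $j\le n$, add $m^3(1-j/n)\langle b,e_i\rangle e_i$ to $x$.

Since $\mathcal H(e_i,e_i)\to z$, Step 1 is asymptotically Newton's step rule along $e_i$, over-relaxed by the factor
$$\omega=mz=1+m^2=\frac{2}{1+\sqrt{1-(2/z)^2}} .$$
This is Young's parameter [9], although our dense matrix is not consistently ordered.

**Theorem 2.** *After $\lfloor tn\rfloor$ evaluations, BH-SOR satisfies $\mathcal R\to v(t)$ in probability. It is therefore asymptotically optimal among all algorithms, for every $t$.*

*Proof.* Let $L$ be the strictly lower triangular part of $W$, and let $x^{[k]}$ be the iterate after $k$ sweeps. Then
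$$(I-mL)\big(x^{[k+1]}-x^{[k]}\big)=m\big(b-Hx^{[k]}\big)+h_k. \tag{13}$$
Here $h_0=m^3(I-S)b$ with $S=\operatorname{diag}(i/n)$, and $h_k=0$ for $k\ge1$.

We compare this with (11) under the free schedule, for which $c(a)=a-1$. Since $mW=(1+m^2)I-mH$, that update is
$$P_a(x^a-x^{a-1})=mP_a(b-Hx^{a-1})+P_a\big(m^2x^{a-1}-mr^{a-1}\big).$$
Block $a$ changes only once in every $p$ steps. The last term therefore equals
$$m^3\Big(1-\frac{a-1}p\Big)P_ab\quad\text{if } a\le p,\qquad\frac{m^2}pP_a\big(x^{a-1}-x^{a-p-1}\big)\quad\text{if } a>p.$$
Hence $\tilde x^{[k]}=x^{kp}$ satisfies (13) with three changes:

- $L$ is replaced by $L_p=\sum_{1\le a'<a\le p}P_aWP_{a'}$;
- $S$ is replaced by a matrix within distance $1/p$ of it;
- $h_k=\frac{m^2}p\big(\tilde x^{[k]}-\tilde x^{[k-1]}\big)$ for $k\ge1$.

The matrix $L-L_p$ is block diagonal. Each block is the triangular part of a matrix of size at most $n/p+1$ with independent $N(0,1/n)$ entries. By Jensen's inequality, its expected norm is at most that of the full matrix. The standard Gaussian norm and concentration bounds [16] thus give
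$$\|L-L_p\|\le3/\sqrt p$$
with probability tending to one, for each fixed $p$. The case $p=1$ gives $\|L\|\le3$.

Next put $D=L-L_{36}$ and $N=m(I-mD)^{-1}L_{36}$. Then $I-mL=(I-mD)(I-N)$, with $\|D\|\le\frac12$, $\|N\|\le7$ and $N^{36}=0$. So $\|(I-mL)^{-1}\|$ is bounded by an absolute constant.

For large $p$, induction on $k$ now gives $\|x^{[k]}-\tilde x^{[k]}\|\le C_k/\sqrt p$ with probability tending to one, where $C_k$ does not depend on $p$. Within a sweep, both methods take their first coordinates from the new iterate and the rest from the old one. A bound of the same form therefore holds at time $t$. Section 4.2 identifies the limiting error of the block method as $v_{\sigma_p}(t)$, and it remains to let $p\to\infty$. $\square$

### 4.4 Conjugate Gradient and Quasi-Newton methods

The methods of [1] supplement each gradient or operator evaluation with a few values of the bilinear Hessian. On the problem (1), no scheme of this kind can improve on the exponent of CG.

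**Corollary 2.** *Fix an integer $K\ge0$, $\rho\in(0,1)$ and $\eta>0$. Consider algorithms that evaluate the operator $K$ times, and make at most $\rho n$ scalar queries before the first evaluation and after each evaluation. With probability tending to one,*
$$\mathcal R\ge\big((1-\rho)m^2\big)^{K+1}-\eta .$$

*Proof.* Put $t_k=k(1+\rho)+\rho$. After padding with dummy queries, the algorithm follows the schedule with $\sigma(s)=t_k$ on each $(t_k,t_k+1]$ and $\sigma(s)=s$ elsewhere. The window $(t_k-1,t_k]$ contains an interval of length $1-\rho$ on which $v_\sigma^\sigma$ equals $v_\sigma(t_{k-1})$, or $1$ if $k=0$. Thus (3) gives $v_\sigma(t_K)\ge((1-\rho)m^2)^{K+1}$, and Theorem 1(i) applies. $\square$

With $o(n)$ scalar queries the bound becomes $m^{2K+2}$, which the case $p=1$ of (11) attains.

## 5 Numerical illustration

The table lists the optimal decay exponents of $\mathcal R$ per $n$ evaluations. The values are computed from (6) and (8), not from simulations.

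| $\kappa$ | $\omega$ | $\gamma_1$ (operator, CG) | $\gamma_2$ (two rounds) | $\gamma$ (BH-SOR) | $\gamma/\gamma_1$ |
|---|---|---|---|---|---|
| $9$ | 1.250 | 1.386 | 1.728 | 2.337 | 1.69 |
| $10^2$ | 1.669 | 0.401 | 0.524 | 0.755 | 1.88 |
| $10^4$ | 1.961 | 0.0400 | 0.0532 | 0.0795 | 1.99 |

The gain is visible after one sweep. For $\kappa=9$, formula (5) gives $v(1)\approx0.037$, whereas the best use of one operator evaluation gives $m^4=0.0625$.

The practical meaning depends on the cost of an evaluation. For a stored dense matrix, $\mathcal H(x,e_i)$ is one row product, so the last column is a saving in arithmetic. If a bilinear evaluation costs about as much as an operator evaluation, as in the FFT setting of [1], the operator is superior by a factor of order $n$.

## 6 The lower bound

Lower bounds for operator evaluations often use the fact that the unexplored part of a Gaussian matrix is a smaller matrix of the same type [4, 17]. This fails for scalar queries, since $n$ of them can involve every direction in $\mathbb R^n$. We retain Gaussian conditioning from those works, and replace the smaller matrix by an eigenvalue count.

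Fix a sequence of algorithms as in Theorem 1(i). Below, $j\le tn$, the constants $C$ depend only on $m$ and $t$, and $o_P(1)$ denotes a quantity tending to zero in probability. We begin with two reductions.

First, we may assume that the queries $Q_1,Q_2,\dots$ are orthonormal. Indeed, apply Gram–Schmidt, and replace any redundant query by a new direction chosen by a fixed rule. This loses no information and respects the schedule.

Let $\mathcal L_j=\operatorname{span}(Q_1,\dots,Q_j)$, let $\mathcal F_j$ be generated by the seed and the first $j$ answers, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. By induction on $j$, conditionally on $\mathcal F_j$ the component of $W$ in $\mathcal L_j$ is known, and the remaining component is
$$W_\perp=\sqrt{2/n}\sum_{Q\in\mathcal L_j^\perp}\xi_QQ$$
with independent standard Gaussians $\xi_Q$. Here and below, a sum over a subspace means a sum over an orthonormal basis of it.

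Second, we remove the singularity of the inverse. Choose $\psi\in C_c^\infty(\mathbb R)$ equal to $(z-\lambda)^{-1}$ near $[-2,2]$, and set
$$G=\psi(W),\qquad X=Gb .$$
The map $W\mapsto G$ is smooth, bounded in operator norm by $C$, and $C$-Lipschitz for the Frobenius norm. Let $\partial_Q$ denote the derivative with respect to $W$ in the direction $Q$. With probability tending to one, $X=\hat x$ and $\partial_QX=GQX$ for all $Q$. We put
$$\bar X_j=\mathbb E_jX,\qquad y_j=X-\bar X_j,\qquad V_j=\mathbb E_j\|y_j\|^2 .$$

**Proposition 3.** *We have $\mathbb E_j[y_jy_j^T]\preceq(C/n)I$ and $\mathbb E_j(\|y_j\|^2-V_j)^2\le C/n$. Moreover, every $\mathcal F_j$-measurable vector $x$ satisfies*
$$\|X-x\|^2\ge V_j-o_P(1). \tag{14}$$

*Proof.* Given $\mathcal F_j$, the functions $\|y_j\|^2$ and $\langle e,y_j\rangle$, for any unit vector $e$, are $C$-Lipschitz in $W_\perp$. The Poincaré inequality gives the first two claims. For the last, let $e$ be an $\mathcal F_j$-measurable unit vector such that $\bar X_j-x$ is a multiple of $e$. Then $\|X-x\|^2\ge\|y_j\|^2-\langle e,y_j\rangle^2$. $\square$

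We now introduce the central object. For a subspace $\mathcal L\subset\mathbb S$, put
$$\Gamma_{\mathcal L}(x,y)=2\sum_{Q\in\mathcal L^\perp}(Qx)(Qy)^T,\qquad\Gamma_{\mathcal L}(x)=\Gamma_{\mathcal L}(x,x).$$
Since $\langle Qx,e\rangle=\langle Q,e\odot x\rangle$, Parseval's identity gives
$$0\preceq\Gamma_{\mathcal L}(x)\preceq\Gamma_{\{0\}}(x)=\|x\|^2I+xx^T. \tag{15}$$
If $x$ is known, then $\frac1n\Gamma_{\mathcal L_j}(x)$ is the conditional covariance of $Wx$. We evaluate it at the *unknown* solution instead, and set $\Gamma_j=\Gamma_{\mathcal L_j}(X)$. Since $X$ does not change with $j$, we have the exact identity
$$\Gamma_j=\Gamma_{j-1}-2(Q_jX)(Q_jX)^T. \tag{16}$$
The next two propositions compare $\Gamma_j$ with the remaining uncertainty $V_j$, once in each direction.

**Proposition 4.** *Let $\mathcal L$ be an $\mathcal F_j$-measurable subspace of dimension at most $tn$. Then*
$$\Gamma_{\mathcal L}(X)=\Gamma_{\mathcal L}(\bar X_j)+V_jI+R,\qquad\mathbb E\|R\|_1\le C\sqrt n .$$

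*Proof.* Drop the index $j$. Expanding $X=\bar X+y$ and using (15), we find
$$R=(\|y\|^2-V)I+yy^T-2\sum_{Q\in\mathcal L}(Qy)(Qy)^T+\Gamma_{\mathcal L}(\bar X,y)+\Gamma_{\mathcal L}(\bar X,y)^T .$$
By Proposition 3, the first term has expected trace norm at most $C\sqrt n$. The second is bounded. The same proposition gives
$$\mathbb E_j\|Ay\|^2\le\frac Cn\|A\|_F^2 \tag{17}$$
for every $\mathcal F_j$-measurable matrix $A$. Hence the third term has expected trace norm at most $C\dim\mathcal L/n\le C$.

For the last two terms, note that $\Gamma_{\mathcal L}(\bar X,y)^Te_i=2A_iy$, where $A_i$ is the projection of $e_i\odot\bar X$ onto $\mathcal L^\perp$. Since $\|A_i\|_F\le C$, summing (17) over $i$ gives $\mathbb E\|\Gamma_{\mathcal L}(\bar X,y)\|_F^2\le C$. We conclude by using $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_F$. $\square$

**Proposition 5.** *We have $V_j\ge m^2\tau(\Gamma_j)-o_P(1)$.*

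*Proof.* We use Gaussian integration by parts [18, Section 1.3]. Let $\xi$ be a standard Gaussian vector, and let $\phi$ and $g_a$ be smooth and bounded with bounded first derivatives. Then $\delta=\sum_a(\xi_ag_a-\partial_ag_a)$ satisfies
$$\mathbb E[\phi\,\delta]=\mathbb E\sum_ag_a\,\partial_a\phi,\qquad\mathbb E\,\delta^2=\mathbb E\sum_ag_a^2+\mathbb E\sum_{a,a'}\partial_ag_{a'}\,\partial_{a'}g_a .$$
Apply this, conditionally on $\mathcal F_j$, to each coordinate of
$$Z=W_\perp X-\frac2n\sum_QQ\,\partial_QX ,$$
where sums over $Q$ and $Q'$ are taken in $\mathcal L_j^\perp$. We obtain
$$\mathbb E_j\langle y_j,Z\rangle=\frac2n\,\mathbb E_j\sum_Q\langle\partial_QX,QX\rangle, \tag{18}$$
$$\mathbb E_j\|Z\|^2=\mathbb E_j\tau(\Gamma_j)+\frac4{n^2}\,\mathbb E_j\sum_{Q,Q'}\langle Q\,\partial_{Q'}X,\;Q'\partial_QX\rangle. \tag{19}$$

Each coordinate of $X$ is $C$-Lipschitz, so $\sum_Q\|\partial_QX\|^2\le Cn$. Put $T_{lik}=\sum_Q(\partial_QX)_lQ_{ik}$. The double sum in (19) equals $\sum_{i,k,l}T_{lik}T_{kil}$. Its absolute value is at most
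$$\sum_{i,k,l}T_{lik}^2=\sum_Q\|\partial_QX\|^2\le Cn .$$

By Proposition 4, $\Gamma_j=B+R$, where $B$ is $\mathcal F_j$-measurable and $0\preceq B\preceq CI$. Put $d=\tau(B)$. Then
$$\tau(\Gamma_j)=d+o_P(1),\qquad\mathbb E_j\|Z\|^2=d+o_P(1). \tag{20}$$

We turn to (18). By the Cauchy–Schwarz inequality and (15), the quantity $\frac2n\sum_Q\langle\partial_QX,QX\rangle$ is bounded by $C$. With probability tending to one it equals $\tau(G\Gamma_j)$, which is also bounded. Hence
$$\mathbb E_j\langle y_j,Z\rangle=\tau(\bar G_jB)+o_P(1),\qquad\text{where }\bar G_j=\mathbb E_jG .$$

Given $\mathcal F_{i-1}$, the matrix $\bar G_i$ is a function of one standard Gaussian variable, with Lipschitz constant $C/\sqrt n$ for the Frobenius norm. Thus $\mathbb E\|\bar G_i-\bar G_{i-1}\|_F^2\le C/n$. Martingale increments are orthogonal, so
$$\mathbb E\|\bar G_j-\mathbb EG\|_F^2\le Cj/n\le C .$$
By orthogonal invariance and the semicircle law, $\mathbb EG=(m+o(1))I$. Since $\|B\|_F\le C\sqrt n$, it follows that
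$$\mathbb E_j\langle y_j,Z\rangle=md+o_P(1). \tag{21}$$

Finally, $(\mathbb E_j\langle y_j,Z\rangle)^2\le V_j\,\mathbb E_j\|Z\|^2$. By (20) and (21), this gives $d\,(m^2d-V_j)\le o_P(1)$. For any $\eta>0$, the event $m^2d-V_j>\eta$ forces $d>\eta$, so its probability tends to zero. Together with (20), this proves the claim. $\square$

*Proof of Theorem 1(i).* For $0\le s\le t$, define
$$u(s)=\sup\big\{c\ge0:\ \mathbb P\big(V_{\lfloor sn\rfloor}\ge c\nu\big)\to1\big\},$$
so that $V_{\lfloor sn\rfloor}\ge\nu u(s)-o_P(1)$. Taking $x=0$ in (14) shows that $u\le1$. Taking $x=\bar X_i$ with $i\le j$, and using Proposition 3, shows that $u$ is nonincreasing. Hence $u^\sigma$ is nonincreasing as well. We will show that $u$ is a supersolution of (3).

Let $\mu_1\le\dots\le\mu_n$ denote the eigenvalues of a symmetric matrix. By (16) and Weyl's inequality,
$$\mu_{l+j-i}(\Gamma_j)\ge\mu_l(\Gamma_i),\qquad i\le j,\quad l+j-i\le n. \tag{22}$$
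Fix $s\in[0,t]$ and an integer $p\ge2$, and put $j=\lfloor sn\rfloor$. For $a=0,\dots,p-2$, let $s_a=s-a/p$. We claim that
$$\mu_k(\Gamma_j)\ge\nu\,u^\sigma(s_a)-o_P(1)\qquad\text{for all } k>(a+1)n/p. \tag{23}$$

Suppose first that $s_a<0$. Then $j<an/p$, so (22) and (15) give
$$\mu_k(\Gamma_j)\ge\mu_1(\Gamma_0)\ge\|X\|^2=\nu+o_P(1).$$

Suppose next that $s_a\ge0$, and put $i=\lfloor s_an\rfloor$ and $i'=\lfloor\sigma(s_a)n\rfloor$. Since the algorithm follows $\sigma$, the space $\mathcal L_i$ is $\mathcal F_{i'}$-measurable. Proposition 4 gives $\Gamma_i\succeq V_{i'}I+R$. With $l=\lceil n/(2p)\rceil$, we get
$$\mu_l(\Gamma_i)\ge V_{i'}-\|R\|_1/l\ge\nu\,u(\sigma(s_a))-o_P(1).$$
For large $n$ we have $l+j-i\le(a+1)n/p$, so (23) follows from (22).

Now apply (23) to the indices with $(a+1)n/p<k\le(a+2)n/p$, and sum over $a$. The remaining eigenvalues are nonnegative, so
$$\tau(\Gamma_j)\ge\frac\nu p\sum_{a=0}^{p-2}u^\sigma(s-a/p)-o_P(1).$$
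Proposition 5 and the definition of $u$ yield
$$u(s)\ge\frac{m^2}p\sum_{a=0}^{p-2}u^\sigma(s-a/p).$$
Since $u^\sigma$ is monotone and bounded, letting $p\to\infty$ gives
$$u(s)\ge m^2\int_{s-1}^su^\sigma(s')\,ds' .$$
By Proposition 1, $u(t)\ge v_\sigma(t)$.

The output $x$ is $\mathcal F_{\lfloor tn\rfloor}$-measurable, so (14) gives $\|X-x\|^2\ge\nu v_\sigma(t)-o_P(1)$. Since $X=\hat x$ with probability tending to one, and $\|\hat x\|^2\to\nu$, the proof is complete. $\square$

## 7 Conclusion

We have determined how well a Newton step can be computed from scalar evaluations of a large Gaussian Hessian, under any schedule. A few bilinear evaluations per gradient leave the exponent of CG unchanged. Splitting each sweep into $p$ adaptive rounds improves the exponent by the factor $2p/(p+1)$ in the ill-conditioned limit. With full adaptivity, over-relaxation is optimal among all algorithms and the factor is $2$.

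The results hold for fixed $\kappa$ and $t$ as $n\to\infty$. The lower bound is also a worst-case bound over Hessians with condition number at most any $\kappa'>\kappa$, but the matching methods use the Gaussian structure. We do not know whether a gain over CG persists for every positive definite Hessian. It would also be interesting to find the analogue of (3) for Hessians of the form $T^*DT$, which arise from the Poisson likelihood in [1].

## References

1. M. Carlsson, V. Nikitin, E. Troedsson, H. Wendt. The bilinear Hessian for large scale optimization. arXiv:2502.03070.
2. J. W. Daniel. The conjugate gradient method for linear and nonlinear operator equations. *SIAM J. Numer. Anal.* 4 (1967).
3. A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
4. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.
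5. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
6. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
7. C. Rashtchian, D. P. Woodruff, H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. arXiv:2006.14015.
8. Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
9. D. M. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76 (1954).
10. B. Çakmak, Y. M. Lu, M. Opper. Analysis of random sequential message passing algorithms for approximate inference. arXiv:2202.08198.
11. R. Rossetti, B. Nazer, G. Reeves. Linear operator approximate message passing (OpAMP). arXiv:2405.08225.
12. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
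13. G. W. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
14. A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability.* Cambridge University Press, 2006.
15. D. Shlyakhtenko. $A$-valued semicircular systems. *J. Funct. Anal.* 166 (1999).
16. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.
17. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
18. D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
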